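# A Short Proof of Identifiability for MINLIP Transformation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The MINLIP estimator of Van Belle, Pelckmans, Suykens and Van Huffel (2011) fits a transformation model by minimizing the Lipschitz constant of the transformation. Its main guarantee is that, without noise, the estimate lies close to the true parameter vector. We prove this guarantee by one chain of three inequalities, with a better constant that cannot be improved. The printed statement is false as it stands. In particular, its non-degeneracy condition omits an orientation which the original argument uses. We prove the corrected statement and justify each correction by a counterexample. The same chain gives a sharp bound on the angular error and almost sure consistency.

**Keywords:** transformation models, ranking, Lipschitz constant, identifiability, consistency

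## 1. Introduction

A noiseless transformation model describes an outcome as $Y=h_0(w_0^TX)$, where both the unit vector $w_0$ and the increasing function $h_0$ are unknown. Van Belle et al. (2011) estimate $w_0$ by a convex quadratic program called MINLIP. Their main theoretical result is the identifiability statement in their Appendix A (Lemma 2), which formalizes their Proposition 1. Its purpose is to show that the estimate has inner product at least $1-a\varepsilon$ with $w_0$. Here $\varepsilon$ measures the spacing of the data, and $a$ measures how fast the slope of $h_0$ decays from its maximum.

Identification from monotonicity was considered earlier by Zhang et al. (2006) and Bai and Reyland (2008). Closest to the present work, besides the original proof, is Pelckmans (2010), who states a similar bound for Wiener systems and argues by expanding the parameters in a basis of local differences. Pelckmans et al. (2012) and Dai et al. (2015) continue the convergence analysis, the latter under a different condition called rotational completeness.

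Our proof shows that a single, suitably chosen constraint confines any feasible vector to a half-space orthogonal to $w_0$. The solution also lies in a ball, since a multiple of $w_0$ is feasible. The half-space and the ball meet in a small cap.

Section 2 introduces the model and the estimator. Section 3 gives the corrected statement and its proof, and compares it with earlier arguments. Section 4 contains the counterexamples and shows that the constants are sharp. Random samples are treated in Appendix A.

## 2. Transformation Models and MINLIP

All norms are Euclidean. The estimator is motivated by the following fact, which is Lemma 1 of Van Belle et al. (2011). The main proof does not use it, but a variant of the extension formula of McShane (1934) gives it quickly.

**Lemma 1 (Monotone Interpolation)** *Let $n\ge2$, $Y_1<\dots<Y_n$ and $Z_1,\dots,Z_n\in\mathbb R$.*

1. *If $L\ge0$ and $Y_j-Y_i\le L(Z_j-Z_i)$ for all $i<j$, then some strictly increasing $L$-Lipschitz function $h$ has $h(Z_i)=Y_i$ for all $i$.*
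2. *If some nondecreasing function interpolates the points, then such a finite $L$ exists.*

**Proof** In both cases $Z_1<\dots<Z_n$, so the slopes $(Y_j-Y_i)/(Z_j-Z_i)$ are positive. For item 2, take $L$ to be the largest slope. For item 1, let $m$ be the smallest and put
$$h(z)=\min_i\Big(Y_i+\max\{m(z-Z_i),\,L(z-Z_i)\}\Big).$$
Each term is strictly increasing and $L$-Lipschitz, hence so is $h$. At $z=Z_j$ every term is at least $Y_j$, and term $j$ equals $Y_j$. ∎

Now let $\mathcal D\subset\mathbb R^d\times\mathbb R$ be a finite or infinite set of observations satisfying
$$Y=h_0(Z),\qquad Z=w_0^TX,\qquad \|w_0\|=1,$$
with $h_0$ nondecreasing. We call $Z$ the utility of the observation, and write $Z'=w_0^TX'$, $Z^*=w_0^TX^*$ and so on. The smoothness condition is that of Van Belle et al. (2011, Definition 6).

**Definition 1 ($(L_0,a)$-Lipschitz Transformation)** *Let $L_0>0$ and $a\ge0$. The function $h_0$ is $(L_0,a)$-Lipschitz on the data if:*

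1. *$Y-Y'\le L_0(Z-Z')$ for all observations with $Z\ge Z'$;*
2. *equality holds for some pair with $Z>Z'$, whose upper member we denote by $(X^\circ,Y^\circ)$;*
3. *for every $\varepsilon>0$, each observation with $0\le Z^\circ-Z\le\varepsilon$ satisfies $Y^\circ-Y\ge \frac{L_0}{1+a\varepsilon}(Z^\circ-Z)$.*

The MINLIP estimate is the unit vector which maximizes
$$M(w)=\inf_{Y>Y'}\frac{w^T(X-X')}{Y-Y'},$$
the infimum being taken over pairs of observations. Call $w\in\mathbb R^d$ *feasible* if $M(w)\ge1$, that is, if
$$Y-Y'\le w^T(X-X')\quad\text{whenever }Y>Y'. \tag{1}$$

The feasible set is closed and convex. It contains $L_0w_0$ by item 1, and it excludes $0$ as soon as two outcomes differ. It therefore has a unique shortest element $\hat w\neq0$, the solution of the MINLIP quadratic program. Since $M$ is positively homogeneous, the estimate is $\hat w/\|\hat w\|$. We write $\theta$ for its angle with $w_0$.

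## 3. Identifiability of MINLIP

This section first settles what has to be proved. The proof and its consequences follow.

### 3.1 The Statement and Its Conditions

The conclusion of the argument of Van Belle et al. (2011) is
$$M(w_0)=\frac1{L_0},\qquad M(w)<\frac1{L_0}\ \text{ for every unit vector $w$ with }w_0^Tw<1-a\varepsilon. \tag{2}$$
Besides Definition 1, they assume non-degeneracy at radius $a\varepsilon$. This means that for each observation $X$ and each $v\in\mathbb R^d$, some other observation $X^*$ within that distance has $v^T(X-X^*)\ge0$. Three corrections are needed.

* **The displayed inequality.** Their Lemma 2 displays $M(w)\ge1/L_0$ for all unit vectors, which fails at $w=-w_0$. The claim addressed by their proof, and used for consistency, is (2).
* **The orientation.** Their Equation (22) discards the term $v^T(X-X^*)/(Y-Y^*)$, but non-degeneracy controls only the sign of its numerator. Without control of the denominator, (2) is false and no estimator can identify $w_0$ (Section 4.1). We require $X^*$ to lie below $X^\circ$, the side to which item 3 of Definition 1 applies.
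* **The radius.** Their Equation (21) needs radius $\varepsilon$ rather than $a\varepsilon$. For $a\le1$, radius $\varepsilon$ is the weaker requirement. For $a>1$, (2) can fail at radius $a\varepsilon$ even with the orientation (Section 4.2).

Apart from the orientation, we can ask for less than the original condition. We need only the observation $X^\circ$, as Van Belle et al. also note, only directions orthogonal to $w_0$, and only closeness in utility.

**Definition 2 (Non-degeneracy from Below)** *The set $\mathcal D$ is $\varepsilon$-non-degenerate from below if for every $v\perp w_0$ there is an observation $(X^*,Y^*)$ with*
$$0<Z^\circ-Z^*\le\varepsilon\qquad\text{and}\qquad v^T(X^\circ-X^*)\ge0 .$$

The first requirement holds, for instance, whenever $Y^*<Y^\circ$ and $\|X^\circ-X^*\|\le\varepsilon$.

### 3.2 The Main Result

**Theorem 1 (Identifiability)** *Let $h_0$ be $(L_0,a)$-Lipschitz on the data, and let $\mathcal D$ be $\varepsilon$-non-degenerate from below. Then $M(w_0)=1/L_0$, and every unit vector $u$ with $M(u)\ge1/L_0$ satisfies*
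$$w_0^Tu\ \ge\ \frac1{1+a\varepsilon}\ \ge\ 1-a\varepsilon .$$
*In particular, (2) holds and the bound applies to the MINLIP estimate.*

**Proof** Since $Y>Y'$ forces $Z>Z'$, items 1 and 2 of Definition 1 say that $M(w_0)=1/L_0$.

The vector $w=L_0u$ is feasible. Put $c=w_0^Tw$, and apply Definition 2 to $v=cw_0-w$, which is orthogonal to $w_0$. The resulting observation satisfies
$$0<\frac{L_0}{1+a\varepsilon}\,(Z^\circ-Z^*)\ \le\ Y^\circ-Y^*\ \le\ w^T(X^\circ-X^*)\ \le\ c\,(Z^\circ-Z^*). \tag{3}$$
The three weak inequalities are, in order, item 3 of Definition 1, the constraint (1), and $v^T(X^\circ-X^*)\ge0$. Dividing by $L_0(Z^\circ-Z^*)$ gives $w_0^Tu=c/L_0\ge1/(1+a\varepsilon)$. ∎

### 3.3 Sharp Accuracy and Exact Recovery

The main proof is now complete. It extends at no cost, because the pairs used in (3) need not be close together or share an endpoint.

**Definition 3 (Balanced Data)** *Let $\ell>0$. The set $\mathcal D$ is $\ell$-balanced if for every $v\perp w_0$ there are two observations with*
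$$Y-Y'\ge\ell\,(Z-Z')>0\qquad\text{and}\qquad v^T(X-X')\ge0 .$$

The hypotheses of Theorem 1 give this with $\ell=L_0/(1+a\varepsilon)$.

**Proposition 1 (Accuracy)** *Suppose that item 1 of Definition 1 holds and that $\mathcal D$ is $\ell$-balanced. Then every feasible $w$ has $w_0^Tw\ge\ell$, and*
$$\tan^2\theta\le\frac{L_0}{\ell}-1,\qquad \|\hat w-L_0w_0\|^2\le L_0(L_0-\ell).$$
*In particular, $\tan^2\theta\le a\varepsilon$ in the setting of Theorem 1.*

**Proof** For feasible $w$ and $c=w_0^Tw$, the pair belonging to $v=cw_0-w$ gives
$$0<\ell(Z-Z')\le Y-Y'\le w^T(X-X')\le c(Z-Z'),$$
so $c\ge\ell$.

Now take $w=\hat w$. The segment from $\hat w$ to $L_0w_0$ is feasible and $\hat w$ is its shortest element. This gives the usual projection inequality $\hat w^T(L_0w_0-\hat w)\ge0$, or $\|\hat w\|^2\le L_0c$. Therefore
$$\tan^2\theta=\frac{\|\hat w\|^2}{c^2}-1\le\frac{L_0}{c}-1,\qquad \|\hat w-L_0w_0\|^2=\|\hat w\|^2-2L_0c+L_0^2\le L_0(L_0-c),$$
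and $c\ge\ell$ finishes the proof. ∎

For finite data, exact recovery holds under no weaker condition.

**Proposition 2 (Exact Recovery)** *Let $\mathcal D$ be finite and satisfy items 1 and 2 of Definition 1. Then the MINLIP estimate equals $w_0$ if and only if $\mathcal D$ is $L_0$-balanced.*

**Proof** As $M(w_0)=1/L_0$, the estimate equals $w_0$ exactly when $\hat w=L_0w_0$. Sufficiency follows from Proposition 1.

Conversely, suppose that Definition 3 fails for $\ell=L_0$ and some $v\perp w_0$. Then $v^T(X-X')<0$ for each of the finitely many constraints (1) that are tight at $L_0w_0$. The same holds for $q=v+\kappa w_0$ when $\kappa>0$ is small. Hence $L_0w_0-sq$ is feasible for small $s>0$. For small $s$ it is also shorter than $L_0w_0$, because $w_0^Tq=\kappa>0$. ∎

### 3.4 Comparison with Other Proofs

Van Belle et al. (2011) start from a bad direction and compare difference quotients of two pairs of observations. They convert the slope condition into an additive estimate, decompose $w_0-w$ with an auxiliary parameter $\varepsilon^+$, derive a second additive estimate, and combine the two. The idea of applying non-degeneracy to the component orthogonal to $w_0$ is theirs. Chain (3) uses one pair and needs neither additive estimate nor the auxiliary parameter, which is also why its constant is better.

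No case covered by that argument is lost. Their Equation (21) requires the selected pair to have slope at least $L_0/(1+a\varepsilon)$, and their Equation (22) requires the discarded term to be nonnegative. With the larger outcome listed first, these two requirements are those of Definition 3, so Proposition 1 applies.

The multiplicative form of the bound, and the plan of deriving it from feasibility, appear in Pelckmans (2010, Theorem 1). That proof assumes $d$ linearly independent local differences and passes through their Gram matrix. It multiplies componentwise inequalities by expansion coefficients which may be negative, and Section 4.1 shows that linear independence does not suffice. Chain (3) needs no basis or matrix.

The full texts of Pelckmans et al. (2012) and Dai et al. (2015) were not available to us. We make no line-by-line comparison with them and claim no priority for consistency under random sampling.

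## 4. Artificial Examples

Throughout this section $d=2$, $w_0=(1,0)^T$ and $L_0=1$.

### 4.1 The Need for an Orientation

Let $h_0(z)=z$, which satisfies Definition 1 for every $a$. For $t>0$ take
$$\mathcal D=\{((s,ts)^T,\,s):s\in\mathbb R\}.$$
Every observation has arbitrarily close neighbors in two opposite directions. The printed non-degeneracy condition therefore holds at every radius.

All constraints (1) reduce to $w_1+tw_2\ge1$. Thus $\hat w=(1,t)^T/(1+t^2)$, and the estimate $u=\hat w/\|\hat w\|$ has
$$M(u)=\sqrt{1+t^2}>1,\qquad w_0^Tu=\frac1{\sqrt{1+t^2}}.$$
This contradicts (2) for small $a\varepsilon$, and the error can be arbitrarily close to a right angle. For $t=1$ the parameter $(0,1)^T$ generates the same data and satisfies the same printed hypotheses. No estimator can distinguish the two models.

Linear independence of the local differences does not repair this. Keep $h_0(z)=z$ and take the covariates $\eta(2,0)^T$, $\eta(4,2)^T$ and $\eta(5,4)^T$, which are successive regressors of the input sequence $0,2\eta,4\eta,5\eta$. Their differences are pairwise independent and have length at most $5\eta$. The constraints reduce to $w_1+w_2\ge1$ and $w_1+2w_2\ge1$. Hence $\hat w=(\frac12,\frac12)^T$ and $\theta=\pi/4$, however small $\eta>0$ is.

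### 4.2 Sharpness and the Radius

Fix $a,r,t>0$, put $\ell=1/(1+ar)$, and choose $0<\delta<\ell r$. Consider the three observations
$$\big((0,0)^T,\,0\big),\qquad \big(-\delta(1,t)^T,\,-\delta\big),\qquad \big((-r,0)^T,\,-\ell r\big).$$
The slopes of outcome against utility are $1$, $\ell$ and $(\ell r-\delta)/(r-\delta)$. All lie in $(0,1]$, so Lemma 1 provides $h_0$, and Definition 1 holds with $X^\circ=0$. The third observation, at Euclidean distance $r$ from $X^\circ$, makes the set $r$-non-degenerate from below.

Any $w=(\ell,b)^T$ with $\ell+bt=1$ has $w^TX=Y$ on all three observations, so $M(w)=1$. We make two choices.

* Take $b=\sqrt{1-\ell^2}$ and $t=(1-\ell)/b$. Then $w$ is a unit vector with $M(w)=1/L_0$ and $w_0^Tw=1/(1+ar)$. With $r=\varepsilon$, the bound $1/(1+a\varepsilon)$ of Theorem 1 is attained.
* Take $t=\sqrt{ar}$ and $b=\ell t$. Then $w$ is feasible and is the shortest solution of the single constraint $w_1+tw_2\ge1$, so $w=\hat w$. Both error bounds of Proposition 1 are attained.

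Finally, use the first choice with $r=a\varepsilon$, where $a>1$ and $0<\varepsilon<(a-1)/a^2$. Then $w_0^Tw=1/(1+a^2\varepsilon)<1-a\varepsilon$, so (2) fails at the printed radius.

## 5. Conclusions

Once the non-degeneracy condition is oriented, identifiability of MINLIP follows from the single chain (3). The argument covers finite and infinite data sets in any dimension, and its constant is optimal. Adding the projection inequality yields the sharp bound $\tan^2\theta\le a\varepsilon$. Like the original result, all of this concerns noiseless observations.

## Appendix A. Consistency for Random Samples

This appendix shows that random samples become balanced. Neither attainment of the Lipschitz constant nor item 3 of Definition 1 is required.

**Proposition 3 (Consistency)** *Let $X_1,X_2,\dots$ be i.i.d. in an open convex set $\Omega\subseteq\mathbb R^d$, with every open ball in $\Omega$ having positive probability. Let $h_0$ be nondecreasing, with smallest Lipschitz constant $L_0\in(0,\infty)$ on $\{w_0^Tx:x\in\Omega\}$. Then the solution $\hat w_n$ based on the first $n$ observations converges almost surely to $L_0w_0$.*

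**Proof** Almost surely the sample is dense in $\Omega$, and we work on this event. Fix $0<\ell<L_0$. Call a pair $(x,x')\in\Omega^2$ *steep* if
$$h_0(w_0^Tx)-h_0(w_0^Tx')>\ell\,w_0^T(x-x')>0 .$$
This condition is open and depends only on the two utilities.

A steep pair exists because $\ell<L_0$. Choose $\rho>0$ such that $\Omega$ contains the $2\rho$-neighborhood of the segment joining this pair. Cut the segment into equal pieces shorter than $\rho$. The endpoints $(p,p')$ of at least one piece form a steep pair. Replacing $p$ by $p'+w_0w_0^T(p-p')$ preserves its utility, so we may assume that $p-p'$ is parallel to $w_0$ and shorter than $\rho$.

Let $e_1,\dots,e_{d-1}$ be an orthonormal basis of $w_0^\perp$, and put $B=\{0,\pm\rho e_1,\dots,\pm\rho e_{d-1}\}$. Each pair $(p+b,p')$ with $b\in B$ lies in $\Omega^2$ and is steep. By density, for all large $n$ the sample contains, for each $b\in B$, a steep pair $(X,X')$ with
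$$\|(X-X')-(p+b-p')\|\le\rho/\sqrt d .$$
For a unit vector $v\perp w_0$, some $b\in B$ has $v^Tb\ge\rho/\sqrt d$, and the corresponding pair has $v^T(X-X')\ge0$. For $v=0$ any of these pairs will do.

The sample is therefore $\ell$-balanced for all large $n$, and Proposition 1 gives $\|\hat w_n-L_0w_0\|^2\le L_0(L_0-\ell)$. Letting $\ell\uparrow L_0$ completes the proof. ∎
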